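# How Far Can Greedy Rounding Take a Compact Allocation Plan?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHALE algorithm for guaranteed display advertising may be stopped after any number of dual iterations, because a greedy second stage turns its duals into a serving plan. We determine how good this stage can be made by choosing the allocation order and serving rates optimally, and by letting each contract appear up to $r$ times in the order.

Suppose every contract demands at least a $\theta$ fraction of its eligible supply. We measure SHALE's objective against the optimum plus a natural additive term. For fixed $r\ge2$ and any fixed budget of iterations from a cold start, the best achievable ratio is $\Theta(\theta^{-1/(r-1)})$. A constant ratio takes $\Theta(\log(1/\theta))$ appearances per contract. The lower bounds use large penalties and unequal priorities. The matching plans, whose existence we prove, need no duals at serving time.

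We also study delivery alone, on instances whose demands can all be met. One greedy pass in a suitable order gives every contract half its demand. No fixed number of passes and iterations guarantees more, even with equal priorities and unit demands. In contrast, two freely interleaved appearances per contract deliver in full.

## 1. Introduction

A publisher that sells guaranteed contracts must tell its ad servers, in very little space, how to divide impressions among them. Two kinds of plans are in use. The plan of Vee et al. [9] stores a dual value for each contract, and is optimal when those values are optimal. The High Water Mark (HWM) plan of Chen et al. [4] stores an order and a rate for each contract, and lets the contracts take their rates greedily.

SHALE, due to Bharadwaj et al. [3], combines the two. Its Stage One improves the duals for as long as time allows, and its Stage Two repairs them with an HWM-like pass. The authors single out this repair as their main innovation, and report that their implementation gains from a second pass. Their theorem, however, concerns Stage One only.

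We ask what the repair could guarantee if it were designed as well as possible. Call one appearance of a contract in the greedy order a *visit*. We allow any order, any rates, several visits per contract, and unlimited time to choose them. We prove the following.

- **The exact exponent.** With $r\ge2$ visits per contract, a ratio of $2\theta^{-1/(r-1)}$ is always achievable. Here $\theta$ is a lower bound on the demand-to-supply ratios, and the ratio includes an additive term (Section 2.1). For every budget of cold-start iterations this is optimal up to a factor $O(r^3)$, provided $\theta\le2^{-11r}$. In particular, a two-pass Stage Two can be off by $\Omega(1/\theta)$ however it is tuned. The hard instances have penalties $\theta^{-2}$ and priorities that depend on the iteration budget.
- **Constantly many visits are not enough.** In the same setting, $\Theta(\log(1/\theta))$ visits per contract are necessary and sufficient for a constant ratio. If $\theta$ is unrestricted, any finite ratio on $n$ contracts needs $\Omega(n)$ visits for some contract.
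- **Extra passes do not protect the worst-served contract.** If all demands can be met, the best per-contract guarantee is exactly $1/2$ for every fixed number $k$ of passes and every fixed cold-start iteration budget. The worst-case under-delivery rate is $\Theta(1/k)$.
- **Interleaving does.** Two visits per contract, not arranged as two passes, meet all demands whenever that is possible, starting from any duals.

The upper bounds are existence theorems. They show that the lower bounds are tight, and we make no claim about running time.

### 1.1 Related Work

The representativeness objective comes from Ghosh et al. [5]. The closest results to ours are in [3, 4]. The first proves that Stage One converges and bounds its iteration count. The second analyzes how re-optimization corrects forecast errors. Both assess the quality of the greedy step experimentally. We know of no earlier bound, in either direction, on the best plan of this form.

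Agrawal et al. [1] obtain near-optimal delivery from one weight per contract, and Lavastida et al. [8] show that such weights can be learned. These plans divide each impression proportionally, so they lie outside the greedy family studied here.

A visit resembles one step of a bid curve. For a single good, a few priority classes or messages are known to lose little efficiency; see Wilson [10]. Our lower bound arises because one list of steps must serve many goods at very different scales.

Our upper bounds borrow three standard ideas. These are piecewise linear approximation of separable convex costs, as in Hochbaum and Shanthikumar [6], the approximate complementary slackness of Bertsekas [2], and the layer counting of Hopcroft and Karp [7].

## 2. Problem Statement

### 2.1 Optimal Allocation

We use the model of [3]. A bipartite graph joins supply nodes $i$, of weight $s_i$, to $n$ contracts $j$, and $\Gamma(\cdot)$ denotes neighborhoods. Contract $j$ has demand $d_j>0$, priority $V_j>0$, penalty $p_j\ge0$, and target $\theta_j=d_j/S_j$, where $S_j=\sum_{i\in\Gamma(j)}s_i$.

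An allocation consists of shares $x_{ij}\ge0$ on the arcs, with $\sum_jx_{ij}\le1$ for all $i$. Contract $j$ receives $y_j=\sum_is_ix_{ij}$ and is under-delivered by $u_j=(d_j-y_j)_+$. Write $U=\sum_ju_j$ and $D=\sum_jd_j$. The objective is

$$F(x)=\sum_j\frac{V_j}{2\theta_j}\sum_{i\in\Gamma(j)}s_i(x_{ij}-\theta_j)^2+\sum_jp_ju_j ,$$

and its minimum is $\mathrm{OPT}$. The first term is the *L2 distance*. An instance is *feasible* if some allocation has $U=0$.

Let $B=\frac12\sum_jV_jd_j$, which is the L2 distance of the empty allocation. If $x$ over-delivers no contract, expanding the square gives

$$F(x)+B=\sum_j\frac{V_j}{2\theta_j}\sum_is_ix_{ij}^2+\sum_j(p_j+V_j)u_j .\tag{1}$$

The *ratio* of $x$ is $F(x)/(\mathrm{OPT}+B)$. A lower bound on the ratio is also a lower bound on $F(x)/\mathrm{OPT}$.

### 2.2 Greedy Serving

Let $g_j(z)=\max\{0,\theta_j(1+z/V_j)\}$. Stage One of SHALE starts from $\alpha=0$ and repeats two steps.

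1. For each $i$, solve $\sum_{j\in\Gamma(i)}g_j(\alpha_j-\beta_i)=1$ for $\beta_i$. Use $\beta_i=0$ if there is no nonnegative solution.
2. For each $j$, solve $\sum_{i\in\Gamma(j)}s_ig_j(\alpha_j-\beta_i)=d_j$ for $\alpha_j$, and cap the result at $p_j$.

Stage Two performs Step 1 once more and then serves greedily. We generalize the greedy part as follows.

A *schedule built on $\beta$* is a finite sequence of *visits* $(j,\zeta)$. The visit requests the fraction $g_j(\zeta-\beta_i)$ of each node $i\in\Gamma(j)$. It receives the smaller of that fraction and what earlier visits have left. A node with nothing left is *exhausted*. We call a schedule

- *$r$-visit* if it visits each contract at most $r$ times;
- *$k$-pass* if it is a concatenation of $k$ one-visit schedules, whose orders may differ;
- *flat* if $\beta=0$, so that each visit requests one common *rate* from all its nodes;
- *$t$-iteration* if it is flat, or is built on the $\beta$ that Stage Two computes after at most $t$ iterations of Stage One.

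HWM produces a flat one-pass schedule. SHALE stopped after $t$ iterations produces a $t$-iteration schedule with one or two passes. An $r$-visit schedule of either kind takes $O(r)$ numbers per contract and needs no online state.

## 3. Algorithms

### 3.1 Approximating the objective

Fix $r\ge2$ and $0<\theta<1$, and let $\gamma=\theta^{-1/(r-1)}$. The plan is built as follows.

1. Cut $[0,1]$ into $r-1$ steps at the points $\gamma\theta,\gamma^2\theta,\dots$, and make each contract's cost linear on each step.
2. Give each contract a price. Each of its steps bids the price minus the slope of the step.
3. Visit the steps with positive bids from highest to lowest, using the width of a step as its rate.

The difficulty is to avoid both over-delivery and needless under-delivery. We will show that this can be done by splitting just one step of each contract between two nearby bids.

**Theorem 1.** *Let $r\ge2$ and $0<\theta<1$. Every instance with all $\theta_j\ge\theta$ has a flat $r$-visit schedule of ratio at most $2\theta^{-1/(r-1)}$.*

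Thus $1+\lceil\log_2(1/\theta)\rceil$ visits give ratio at most 4. All proofs are in the appendix.

### 3.2 Meeting demands

**Theorem 2.** *For every feasible instance and every $\beta$, the following schedules built on $\beta$ exist:*

*(a) for each $k\ge1$, a $k$-pass schedule with $U\le D/(k+1)$;*

*(b) a two-visit schedule with $y_j=d_j$ for all $j$;*

*(c) a one-pass schedule with $y_j\ge d_j/2$ for all $j$.*

Part (c) fails for the orders used in [3], namely increasing $S_j$ and decreasing $\theta_j$. Take an integer $m\ge1$ and three nodes of supply $m$. Make each node eligible for its own $2m$ contracts, each of which also has a private node of supply $m$. Add one contract eligible for all three nodes, and let all demands be 1. Both orders put the added contract last, and HWM gives it nothing. Yet every contract could receive $m$ times its demand.

## 4. Lower Bounds

### 4.1 Few visits

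Our main result is that the exponent in Theorem 1 is exact, and that a fixed iteration budget does not improve it.

**Theorem 3.** *Let $t\ge0$, $r\ge1$ and $0<\theta\le2^{-11r}$. There are feasible instances, with all $\theta_j\ge\theta$, $V_j\le1$ and $p_j=\theta^{-2}$, on which every $t$-iteration $r$-visit schedule has ratio at least*

*(a) $\theta^{-1/(r-1)}\big/\big(2304(r+1)^3\big)$ if $r\ge2$, using $O(r^3)$ contracts;*

*(b) $\theta^{-1/(4r)}/4096$, using at most $24r+3$ contracts.*

The idea is that a contract with few visits must jump across some wide range of rates in a single visit. If two contracts jump across the same range, one of them jumps first. We attach a gadget that makes this expensive whichever one it is.

**Setup.** Fix integers $K\ge2$ and $w\ge1$, and define $\gamma$ by $\gamma^{-w}=3K\theta$. Our parameters will ensure $\gamma\ge4$. Put

$$h_\ell=\gamma^{\ell-w}\quad(0\le\ell\le w),\qquad \mu_\ell=\gamma^{1-\ell}\quad(1\le\ell\le w).$$

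A *slot of height $h$ and mass $m$* is a node of supply $m/h$. If $h<1$, it comes with a *filler* contract of demand $(1-h)m/h$ that is eligible for no other node. Serving the filler leaves $m$ impressions, which are an $h$ fraction of the node.

There are $K$ *main* contracts, each of demand $2K+h_0+(K-1)\sum_\ell\mu_\ell$. The rest of the instance is as follows.

- A *pool* slot, of height $h_0/2$ and mass $2K^2$, is eligible for all main contracts.
- Each main contract has a *private* slot of height 1 and mass $h_0$.
- For each ordered pair $(a,b)$ of distinct main contracts and each $\ell\in\{1,\dots,w\}$ there is a *gadget*. It has a *link* contract of demand $\mu_\ell$ and two slots of mass $\mu_\ell$. The *low* slot has height $h_{\ell-1}$ and is eligible for $a$ and the link. The *high* slot has height $h_\ell$ and is eligible for $b$ and the link.

Main contracts have priority 1, links have a small priority $v\le1$, and fillers have a smaller priority $\delta\le v$. Only $\delta$ depends on $t$.

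In the intended allocation, $a$ takes the low slot and the link takes the high slot. If instead the link takes the low slot and $b$ takes the high slot, the same mass goes to a main contract at $\gamma$ times the share. By (1), this costs $\gamma$ times as much.

Unequal priorities are used to make the exponent sharp. They are not needed for an unbounded loss relative to $\mathrm{OPT}$.

**Corollary 1.** *For all $t$, $r$ and $C$ there is a feasible instance with at most $48r+6$ contracts, all $V_j=1$, sufficiently large penalties and $\mathrm{OPT}>0$, on which every $t$-iteration $r$-visit schedule has $F\ge C\cdot\mathrm{OPT}$.*

### 4.2 Few passes

Theorem 3 concerns a regime where small shortfalls are costly. The next result shows that schedules with few passes suffer large shortfalls.

**Theorem 4.** *Let $t\ge0$, $k\ge1$ and $0<\eta\le1/2$. There are feasible instances with unit demands and unit priorities such that, whatever the penalties,*

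*(a) every $t$-iteration $k$-pass schedule gives some contract less than $1/2+\eta$, and the number of contracts is at most $4(t+1)(6/\eta^2)^{2k+2}$;*

*(b) on a second instance, every such schedule has $U\ge(1-\eta)D/(4k)$.*

**Setup.** A *block* consists of $M$ unit-demand contracts, a private node of supply $1/2$ for each, and a common pool of supply $M/2$. A *ladder* has $k$ tiers. Tier $\ell$ consists of $N_\ell\ge M$ blocks, so its demand and its supply both equal $D_\ell=MN_\ell$. Every node is also eligible for all contracts of higher tiers.

A block needs two passes to be served well. A tier cannot make real progress without exhausting the tiers below it. Hence some tier must make do with one pass.

If the ladder has $n_0$ contracts, the instance consists of $Z=(t+1)n_0$ disjoint ladders and one *decoy* node of supply $Z$ that is eligible for every contract. The decoy makes the targets small, which slows Stage One.

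## 5. Conclusion

We determined the limits of greedy repair in compact allocation plans. For delivery, a third or fourth pass does nothing for the worst-case per-contract guarantee, while interleaving two visits removes the loss entirely. For the full objective, with large penalties and unrestricted priorities, $r\ge2$ visits achieve exactly the exponent $1/(r-1)$. In that regime, a worst-case guarantee independent of $\theta$ needs either a growing number of visits or an iteration count that depends on the instance.

Our lower bounds do not cover warm starts. We also leave open the efficient computation of the schedules in Section 3, and the exact constant in the $\Theta(1/k)$ under-delivery rate.

## Appendix

### A. Common tools

After any prefix of a schedule, the used fraction of a node is the smaller of 1 and the sum of the requests made to it. Hence the allocation is Lipschitz in the requests, and deleting a visit never reduces what another visit receives.

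In a flat schedule, the *level* of a contract at a given moment is the sum of its rates so far. Its share of an eligible node never exceeds its level, and equals its level until the node is exhausted.

**Lemma 1.** *Step 2 of Stage One returns $\alpha_j\le\max_i\beta_i$.*

*Proof.* At $\alpha_j=\max_i\beta_i$, the left side of the equation is at least $\theta_jS_j=d_j$. It is strictly increasing wherever it is positive. ∎

**Lemma 2.** *Let $y:[0,H]^n\to\mathbb R^n$ be continuous, with $y_j(z)=0$ whenever $z_j=0$. Then there is a $z$ such that, for all $j$, we have $y_j(z)\le d_j$, and $y_j(z)<d_j$ only if $z_j=H$.*

*Proof.* Map $z$ to the projection of $z+d-y(z)$ onto the cube, and take a Brouwer fixed point. If $y_j>d_j$ there, then $z_j=0$ and so $y_j=0$, a contradiction. If $y_j<d_j$, then $z_j=H$. ∎

### B. Proof of Theorem 1

Put $R=r-1$, $\gamma=\theta^{-1/R}$, $c_j=V_j/(2\theta_j)$ and $p_j'=p_j+V_j$. Let $b_0=0$ and $b_\ell=\theta\gamma^\ell$ for $1\le\ell\le R$, so that $b_R=1$. Let $\phi_j$ interpolate $c_jx^2$ linearly between these points, with slope $\sigma_{j\ell}>0$ on step $\ell$, the interval $[b_{\ell-1},b_\ell]$. On that step, convexity gives $\phi_j(x)\le c_jb_\ell x$, and $b_\ell\le\gamma\max\{x,\theta\}$. Thus

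$$c_jx^2\le\phi_j(x)\le\gamma\,(c_jx^2+V_jx/2).\tag{2}$$

**A continuous family of schedules.** Let $\varepsilon=B/\sum_is_i$, and choose an integer $Q\ge\max_jp_j'/\varepsilon$. For each $j$, each step $\ell$ and each index $m\in\{0,\dots,Q\}$, create a *piece* with bid $mp_j'/Q-\sigma_{j\ell}$. Fix an order of all pieces by nonincreasing bid.

A parameter $z_j\in[0,RQ]$ distributes the width of each step of $j$ among its pieces. At $z_j=0$ all width is at index 0. Over the first $R$ unit intervals, the widths of steps $1,\dots,R$ move linearly to index 1, one step at a time. They then move to index 2 in the same way, and so on.

At most $R+1=r$ pieces of $j$ have positive width at any time, and their indices differ by at most one. Let $a_j$ be $p_j'/Q$ times the smallest of these indices. Every piece of step $\ell$ with positive width then bids between $a_j-\sigma_{j\ell}$ and $a_j-\sigma_{j\ell}+\varepsilon$.

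Visit the pieces of positive bid and positive width in the fixed order, with widths as rates. This is a flat $r$-visit schedule. Its deliveries are continuous in $z$, and $j$ receives nothing at $z_j=0$. Choose $z$ by Lemma 2, and let $x$ be the resulting allocation. No contract is over-delivered, and $a_j=p_j'$ whenever $u_j>0$.

**Comparison with an optimum $x^*$.** The allocation $x^*$ over-delivers no contract either. Indeed, suppose $y_j^*>d_j$, and scale the shares of $j$ by $\lambda$. By Cauchy–Schwarz, the derivative of its L2 term at $\lambda=1$ is at least $2c_jy_j^*(y_j^*-d_j)/S_j>0$, so scaling down would improve $F$.

At each node $i$, the schedule solves a fractional knapsack problem: it maximizes the total bid of at most one unit of width. Since $\phi_j$ is convex, this total is at most $\sum_j(a_jx_{ij}-\phi_j(x_{ij}))+\varepsilon$. Filling the steps of each $j$ in order up to $x_{ij}^*$ is a feasible solution of total bid at least $\sum_j(a_jx^*_{ij}-\phi_j(x^*_{ij}))$. Multiply the resulting inequality by $s_i$, sum over $i$, and substitute $y_j=d_j-u_j$. This gives

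$$\sum_{i,j}s_i\phi_j(x_{ij})+\sum_ja_ju_j\le\sum_{i,j}s_i\phi_j(x^*_{ij})+\sum_ja_ju_j^*+B .$$

We have $a_ju_j=p_j'u_j$ and $a_j\le p_j'$. By (1) and (2), the left side is at least $F(x)+B$, and the right side is at most $\gamma(\mathrm{OPT}+B)+\gamma B+B$. Hence $F(x)\le2\gamma(\mathrm{OPT}+B)$. ∎

### C. Proof of Theorem 2

For each $j$, choose $\zeta_j^-$ at which all its requests are 0, and $\zeta_j^+$ at which all are at least 1. A visit of *intensity* $\lambda\in[0,1]$ uses $\zeta=(1-\lambda)\zeta_j^-+\lambda\zeta_j^+$.

Given $z\in[0,k]^n$, make $k$ passes in a fixed order. In pass $m$, visit $j$ with intensity $z_j-k+m$, truncated to $[0,1]$. Choose $z$ by Lemma 2, and let $A_m=\{j:z_j\ge k-m\}$ for $0\le m\le k$. We write $d(\cdot)$, $y(\cdot)$ and $s(\cdot)$ for sums over sets. All under-delivered contracts lie in $A_0$, so $d(A_0)\ge U$.

The contracts of $A_{m-1}$ have intensity 1 in pass $m$. So all their nodes are exhausted by the end of that pass, and until then only contracts of $A_m$ have received anything. By feasibility,

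$$d(A_{m-1})\le s(\Gamma(A_{m-1}))\le y(A_m)=d(A_m)-U\qquad(1\le m\le k).$$

Summing gives $D\ge(k+1)U$, which is (a).

If $U>0$, then $\emptyset\ne A_0\subsetneq\dots\subsetneq A_k$, and so $k<n$. Taking $k=n$ therefore gives $U=0$. Delete all visits of intensity 0, and all visits after a contract's first visit of intensity 1. These receive nothing, and at most two visits per contract remain. This proves (b).

For (c), keep only the visit of each contract that receives the most. It received at least $d_j/2$, and the deletions cannot reduce this. ∎

### D. Proof of Theorem 3

**Targets.** Since $\gamma\ge4$, we have $h_0\le1/4$ and $\sum_\ell\mu_\ell\le4/3$. So a main contract has demand between $2K$ and $4K-1$. Its eligible supply is

$$\frac{4K^2}{h_0}+h_0+\frac{K-1}{h_0}\Big(1+\frac1\gamma\Big)\sum_{\ell=1}^w\gamma^{2-2\ell}\ \in\ \Big[\frac{4K^2}{h_0},\frac{5K^2}{h_0}\Big].$$

Its target $\theta_0$ therefore satisfies

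$$\theta=\frac{h_0}{3K}\le\theta_0\le\frac{h_0}{K}.$$

A link has target $h_{\ell-1}\gamma/(\gamma+1)$, and a filler has target at least $3/4$. Thus all targets are at least $\theta$. At each node, the targets of the non-fillers sum to at most $3/8$. Put $A=h_0/\theta_0$.

**The optimum.** Serve every filler and give each link the mass of its high slot. Give each main contract its private slot, the masses of its low slots, and $2K$ impressions of the pool. This meets every demand exactly and uses all supply.

Each of the $(K-1)w+2$ slots used by a main contract adds exactly $h_0$ to its sum $\sum_is_ix_{ij}^2$. Choose $v$ so small that, for every $\delta\le v$, the links and fillers contribute at most $KA/2$ to (1). Then

$$\mathrm{OPT}+B\le K\big((K-1)w+3\big)A/2\le K^2wA .\tag{3}$$

Total supply equals total demand. So in any allocation,

$$\text{unused supply}+\text{total over-delivery}=U.\tag{4}$$

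**Flat schedules.** The *windows* $I_\ell=(h_{\ell-1}/2,\,h_\ell/2)$, for $1\le\ell\le w$, are disjoint subintervals of $(h_0/2,1/2)$. A contract *skips* a window if none of its visits ends at a level in that window. In the next two lemmas, fix a flat $r$-visit schedule with $U\le h_0/8$.

**Lemma 3.** *Every main contract ends at a level above $1/2$. All but at most one of them also end some visit at a level in $(0,h_0/2]$.*

*Proof.* By (4), a main contract uses at least $7/8$ of its private slot. This gives the first claim.

Outside the pool it receives at most $h_0+2(K-1)\sum_\ell\mu_\ell+U$, and in total it receives at least its demand minus $U$. So it receives at least $2K-(K-1)\sum_\ell\mu_\ell-2U>0$ from the pool. By (4), it receives at most $4K$ in total. Its share of the pool therefore lies in $(0,h_0/K]$, and $K\ge2$. This share equals its level after one of its visits, unless it made the visit that exhausted the pool. ∎

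**Lemma 4.** *Suppose two main contracts skip $I_\ell$. Then one of their two gadgets of index $\ell$ gives its main contract a share of at least $h_\ell/4$ of the high slot.*

*Proof.* By Lemma 3, each of the two has a visit that lifts its level from at most $h_{\ell-1}/2$ to at least $h_\ell/2$. Call the contract that does so first $b$, and the other $a$. Let $T$ be the moment just after this visit of $b$. At $T$, the level of $b$ is at least $h_\ell/2$ and that of $a$ is at most $h_{\ell-1}/2$.

Consider gadget $(a,b,\ell)$ and write $\mu=\mu_\ell$. Note that $U\le\mu/8$. Suppose $b$ ends with a share below $h_\ell/4$ of the high slot, that is, with fewer than $\mu/4$ of its impressions.

This share is below the level of $b$ at $T$, so the high slot is exhausted by $T$. Its filler, if it has one, is over-delivered by at most $\mu/8$. Hence the link has taken more than $5\mu/8$ from the high slot by $T$. Its level at $T$ therefore exceeds $5h_\ell/8>2h_{\ell-1}$.

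If the low slot were not exhausted at $T$, the link would hold more than $2\mu$ of its impressions, contradicting (4). So the low slot is exhausted by $T$ as well, and $a$ receives at most $\mu/2$ from it.

Thus $a$ and $b$ together receive less than $3\mu/4$ from the two slots. The supply of these slots exceeds the demands of the link and the fillers by $\mu$. So more than $\mu/4$ is unused or over-delivered, contradicting (4). ∎

Let $L(x)$ be the L2 distance of the main contracts alone, and let $p=\theta^{-2}$. Then $F\ge L+pU$. Since $\theta_0\le h_0/2\le h_\ell/8$, a high slot as in Lemma 4 contributes to $L$ at least

$$\frac{\mu_\ell}{h_\ell}\cdot\frac{(h_\ell/8)^2}{2\theta_0}=\frac{\gamma A}{128}.$$

We now choose the parameters to force at least $N$ such slots.

- For (a), take $K=r+1$, $w=r-1$ and $N=1$. By Lemma 3, at least $r$ main contracts end at most $r-2$ visits inside the windows. Each of them skips one of the $r-1$ windows, so two skip the same one. Here $\gamma=(3(r+1)\theta)^{-1/(r-1)}\ge\theta^{-1/(r-1)}/9\ge4$.
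- For (b), take $K=2$, $w=4r$ and $N=2r$. The two main contracts have at most $2r$ visits together, so at least $2r$ windows are skipped by both. Here $\gamma=(6\theta)^{-1/(4r)}$ is at least 4 and at least $\theta^{-1/(4r)}/2$.

So $U\le h_0/8$ implies $L\ge N\gamma A/128$. In both cases $N\gamma\le w\gamma\le\gamma^w\le1/\theta$. Hence $U>h_0/8$ implies $pU\ge N\gamma A/8$. Every flat $r$-visit schedule therefore has

$$L+pU\ge N\gamma A/128.\tag{5}$$

Neither side of (5) depends on $\delta$.

**Schedules built on Stage One.** Let $\delta\le v/(t+1)$. We claim that after $\tau\le t$ iterations all $\alpha_j\le\tau\delta$, and that Step 1 then returns $\beta_i\le(\tau+1)\delta$.

Suppose the bound on $\alpha$ holds, as it does for $\tau=0$. At $\beta_i=(\tau+1)\delta$, a filler's term in Step 1 is 0 and every other term is at most $2\theta_j$. The sum is at most $3/4<1$, which gives the bound on $\beta_i$. Lemma 1 completes the induction.

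Now take an $r$-visit schedule built on such a $\beta$. Replace each request $g_j(\zeta-\beta_i)$ of a non-filler by $g_j(\zeta)$. This changes it by at most $(t+1)\delta/v$. A filler has only one node, so its requests can stay as they are. The result is a flat schedule.

There are at most $rn$ visits, so $L+pU$ changes by $O(\delta)$, uniformly over schedules. For small enough $\delta$, (5) gives $F\ge N\gamma A/256$. By (3), the ratio is at least $N\gamma/(256K^2w)$. Substituting the two choices of parameters gives the stated bounds. The number of contracts is at most $K+1+3K(K-1)w$. ∎

**Proof of Corollary 1.** Take the instance of part (b), with $\theta$ so small that $N\gamma/(256K^2w)\ge C$. Below, $F$, $B$, $D$, $V_j$ and $\theta_j$ refer to this instance.

For each contract $j$, add a node eligible for $j$, together with a new contract that is eligible only for that node and demands all of it. Choose its supply so that the target of $j$ becomes $\theta_j/(\Lambda V_j)$, where $\Lambda$ is large. Then set all priorities to 1.

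With unit priorities, Step 1 returns $\beta_i\le\max\{0,1+\max_j\alpha_j\}$. By Lemma 1, all $\alpha_j\le t$ during the first $t$ iterations, whatever the penalties. For large $\Lambda$, the new targets at each original node sum to less than $1/(t+1)$, so $\beta_i=0$ there. Every $t$-iteration schedule is thus flat on the original nodes.

An allocation that meets all demands gives each new node to its new contract. By (1), its new objective is $\Lambda(F+B)-D/2$. For large $\Lambda$, the new optimum is positive, since the new targets cannot all be met, and it is at most $\Lambda K^2wA$ by (3). By (5), a schedule that meets all demands costs more than $E=\Lambda N\gamma A/256$.

Finally, consider the allocations of $r$-visit schedules that are flat on the original nodes and make arbitrary requests on the new ones. Those with new L2 distance at most $E$ form a compact set containing no full delivery. Under-delivery is bounded away from 0 on this set, so large enough penalties make every schedule cost at least $E$. ∎

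### E. Proof of Theorem 4

As in the preceding proof, all $\alpha_j\le t$. The decoy gives $\theta_j<1/Z$, so at every ladder node $\sum_{j\in\Gamma(i)}g_j(\alpha_j)<n_0(t+1)/Z=1$. Hence $\beta_i=0$ there, and the schedule restricted to any one ladder is flat.

**Lemma 5.** *Consider a flat $k$-pass schedule on a ladder, and let $o_j$ be the amount that $j$ receives from nodes of its own tier. There is a tier $\ell$ such that, for all $\rho\in[1/2,1]$,*

$$\sum_{j\text{ in tier }\ell}(\rho-o_j)_+\ge D_\ell\Big(\frac{(\rho-1/2)^2}{\rho}-\frac2M\Big).$$

*Proof.* We may cap all rates at 1. Let a visit of rate $q$ last $q$ units of time, during which the contract's level rises at unit speed. Let $T_0$ and $T_k$ be the start and the end of the schedule. For $0<\ell<k$, let $T_\ell$ be the first time the levels in the tiers above $\ell$ sum to 1, or $T_k$ if they never do. Then $T_0\le\dots\le T_k$, and nothing is taken from the nodes of tier $\ell$ after $T_\ell$.

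There are only $k-1$ boundaries between passes, so some interval $J=(T_{\ell-1},T_\ell)$ contains none. Fix this $\ell$.

Before $J$, the levels in tier $\ell$ sum to at most 1. Each of its contracts is eligible for supply $(M+1)/2$ in its own tier. So together they receive at most $(M+1)/2\le D_\ell/M$ from it before $J$. Discard this amount.

In a block of tier $\ell$, let $P$ be the set of its contracts that draw on its pool during $J$. They are active one after another, and all but the last finish before the pool is exhausted. Those before the last are therefore active for total time at most 1 within $J$. So they take at most $1/2$ from their private nodes during $J$, and the last takes at most $1/2$ more. Discard these amounts too, which total at most $D_\ell/M$ over the tier.

After discarding, the contracts of $P$ share at most $M/2$, and each other contract of the block has at most $1/2$. Put $\lambda=(\rho-1/2)/\rho\in[0,1]$. The shortfall of the block below $\rho$ is at least

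$$\lambda\big(\rho|P|-M/2\big)+(M-|P|)(\rho-1/2)=M(\rho-1/2)^2/\rho .$$

Sum over the blocks and subtract the discarded amounts. ∎

For (a), take $M=\lfloor5/\eta^2\rfloor+1\le6/\eta^2$ and $N_\ell=M^\ell$. Then $n_0\le2M^{k+1}$, and there are $(t+1)n_0^2$ contracts. Some ladder receives at most 1 from the decoy. Apply Lemma 5 to it with $\rho=1/2+\eta$.

Tier $\ell$ needs at least $D_\ell(\eta^2-2/M)$ from other sources to bring all its contracts up to $\rho$. The lower tiers and the decoy provide at most $D_\ell/(M-1)+1\le3D_\ell/M$. Since $\eta^2>5/M$, some contract receives less than $\rho$.

For (b), take $M\ge12/\eta$ and $N_\ell=M$, so that each tier has demand $M^2$. Apply Lemma 5 with $\rho=1$ to each ladder. The tiers below $\ell$ have exactly as much supply as demand, so whatever tier $\ell$ takes from them reappears as their own shortfall, apart from what the decoy covers. The ladder's under-delivery is therefore at least $M^2(1/4-2/M)$ minus what it receives from the decoy. That amount averages at most 1 over the ladders. Hence

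$$\frac UD\ge\frac{1/4-3/M}{k}\ge\frac{1-\eta}{4k}.\qquad∎$$
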